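# Sharp Approximation Thresholds for Decentralized Supervisory Control of Probabilistic Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized control of probabilistic discrete event systems is studied for randomizing, partially observing supervisors whose decisions are fused by conjunction. A team of supervisors is measured by its *distortion*, the exponent by which it restricts the plant more than the specification requires. Suppose first that the supervisors toss private coins, and that $w\ge 2$ is the largest number of them controlling one event. For each fixed architecture and each $\gamma>w-1$, a finite-state team within a factor $\gamma$ of the optimum is constructed in polynomial time. If every supervisor has two private sensor events, this is sharp: no algorithm estimates the optimum within the factor $w-1$, and finite-state teams do not always attain that factor.

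Arbitrary groups of supervisors are then allowed to share coins, under the same sensor assumption. In the limit where the specification scales every transition probability by a factor near one, the threshold is the value of an explicit linear program. It equals $w-1+(r-1)/(w-1)$ when every $r$ of the $w$ supervisors, but no $r+1$, share a coin. For unrestricted specifications, one coin shared by two controllers of an event rules out every finite ratio.

## 1. Introduction

A probabilistic discrete event system (PDES) is an automaton whose transitions carry probabilities. Its supervisory control under full observation was studied by Lawford and Wonham [2], Pantelic *et al.* [3], and Kumar and Garg [4].

Deng, Yang and Qiu [1] treated one randomizing supervisor with partial observation. They characterized the achievable specifications, gave polynomial tests, and computed a best approximation to an unachievable specification. They proposed decentralized control as a further problem. The same authors later solved it for the intersection-based architecture [5], in which local state estimates are combined. The present paper concerns the classical conjunctive architecture, where an event is enabled only if all its controllers enable it.

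For non-probabilistic systems, that architecture is governed by the coobservability of Rudie and Wonham [6], which is testable in polynomial time for a fixed number of supervisors [7]. Kumar and Takai [8] enlarged the achievable class by rounds of mutual inference. On the negative side, Tripakis [9] proved joint observability undecidable, and Yin [10] proved undecidability for exclusive-or fusion. Cuvelier and Morvan [11] classified the related homomorphism problems from automatic structures to finite targets. These negative results concern exact solvability. They do not say how well a probabilistic specification can be approximated.

Another line of work concerns linear programs solved from local information. Papadimitriou and Yannakakis [12] gave a simple rule for this setting. Floréen *et al.* [13], [14] determined the best ratio of constant-radius distributed algorithms for finite max-min linear programs. When each row has at most $w$ variables, their threshold is $w-1$. The iteration and averaging in Section 4 adapt the method of [14]. Their lower bound restricts only constant-radius algorithms, whereas the lower bounds here apply to all algorithms.

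We associate with each architecture a rational number $\Gamma$, determined by which supervisors control each event and which share coins. The results are as follows. The negative statements assume that each supervisor observes two uncontrollable events seen by no other.

1. With private coins and $w\ge2$, we have $\Gamma=w-1$. The optimal distortion can be estimated within a factor $\gamma$ if and only if $\gamma>w-1$. The same condition is necessary and sufficient for finite-state teams always to come within $\gamma$ of the optimum.
2. With any network of shared coins, both thresholds equal $\Gamma$ in the limit where all prescribed scaling factors tend to one. For three controllers of an event, the value is $2$ with private coins, $5/2$ with a coin for each pair, and $3$ with a common coin.
3. Some restriction on the specification is necessary in item 2. Without one, a coin shared by two controllers of an event makes both thresholds infinite.

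Section 2 fixes notation. Section 3 defines teams, distortion and $\Gamma$. Section 4 gives the synthesis algorithm, and Section 5 proves the matching lower bounds. Section 6 concludes.

## 2. Notation and Preliminaries

We use the model of [1].

**Definition 1.** A *PDES* is a tuple $G=(X,x_0,\Sigma,\delta,\rho)$. Here $(X,x_0,\Sigma,\delta)$ is a finite deterministic automaton with a partial transition function. The rational number $\rho(x,\sigma)\ge0$ is positive exactly when $\delta(x,\sigma)$ is defined, and $\sum_\sigma\rho(x,\sigma)\le1$. The value $L_G(s)$ is the product of the probabilities along the string $s$, and is $0$ if $s$ cannot be executed.

An *instance* consists of a plant $G$ and a PDES $H$ whose language $L=L_H$ is a *sublanguage* of $L_G$. This means that $L(s)>0$ implies $L_G(s)>0$ and $L(s\sigma)/L(s)\le L_G(s\sigma)/L_G(s)$ for all $\sigma$. Put
$$D_\sigma=\{s: L(s)>0,\ L_G(s\sigma)>0\},\qquad k(s,\sigma)=\frac{L(s\sigma)/L(s)}{L_G(s\sigma)/L_G(s)}\quad(s\in D_\sigma).$$
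The *prescribed scaling factor* $k(s,\sigma)$ lies in $[0,1]$. It depends on $s$ only through the states reached in $G$ and $H$. For $0<\kappa<1$, the instance is *$\kappa$-mild* if all these factors are at least $\kappa$.

We need the following generalization of Hölder's inequality. Its use to bound correlations in networks of independent sources appears in [16].

**Lemma 1 (Finner [15]).** Let $\mathcal S$ be a family of subsets of a finite set, and let $(\omega_S)_{S\in\mathcal S}$ be independent random variables. Let $R_i$, $i\in W$, be $\{0,1\}$-valued, where $R_i$ is a function of $(\omega_S)_{S\ni i}$. If $\alpha_i\ge0$ and $\sum_{i\in S\cap W}\alpha_i\le1$ for every $S\in\mathcal S$, then
$$\mathbb E\prod_{i\in W}R_i\le\prod_{i:\,\alpha_i>0}(\mathbb E R_i)^{\alpha_i}.$$

For a nonnegative vector $x$, write $|x|=\sum_i x_i$. The vector $(u_i,l_{-i})$ is obtained from $l$ by replacing its $i$th entry with $u_i$.

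## 3. Teams of Probabilistic Supervisors

**Definition 2.** An *architecture* over $\Sigma$ consists of a finite set $I$ of supervisors and the following data.

- Each supervisor $i$ observes a set $\Sigma_{o,i}\subseteq\Sigma$, with natural projection $P_i$.
- Each event $\sigma$ has a set $I_\sigma\subseteq I$ of controllers. It is *controllable* if $I_\sigma\neq\emptyset$. We assume that some event is controllable.
- The *coin network* $\mathcal S$ is a family of nonempty subsets of $I$ containing all singletons.

The coins are *private* if $\mathcal S$ contains only singletons. The architecture has *private sensors* if each $i$ observes two uncontrollable events $0_i,1_i$ that no other supervisor observes.

At each step, every coin $S$ produces a fresh, independent, uniform value $\omega_S\in[0,1]$, which is shown to the members of $S$.

**Definition 3.** A *rule* of supervisor $i$ is a measurable $\{0,1\}$-valued function of $(\omega_S)_{S\ni i}$, where $1$ means "enable". A *team* assigns a rule $R_i(t,\sigma)$ to every event $\sigma$, controller $i\in I_\sigma$ and observation $t\in\Sigma_{o,i}^*$. Its scaling factor is
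$$K(s,\sigma)=\mathbb E\prod_{i\in I_\sigma}R_i(P_is,\sigma).$$
The controlled language $L_{K/G}$ is obtained by multiplying the plant's probability of $\sigma$ after $s$ by $K(s,\sigma)$. The team is *finite-state* if each $R_i(t,\sigma)$ depends on $t$ only through the state of a finite deterministic automaton.

**Remark 1.** For one supervisor, this is the scaling-factor form of the probabilistic P-supervisor in [1]. With private coins, $K(s,\sigma)=\prod_iK_i(P_is,\sigma)$, where the local probabilities $K_i=\mathbb E R_i\in[0,1]$ are arbitrary.

**Definition 4.** The *distortion* of a team is the least $\lambda\ge1$ such that
$$k(s,\sigma)^\lambda\le K(s,\sigma)\le k(s,\sigma)\qquad\text{for all }\sigma\in\Sigma,\ s\in D_\sigma.\tag{1}$$
It is $\infty$ if there is no such $\lambda$. The *optimal distortion* $\lambda^*$ is the infimum over all teams, with no restriction on memory. The instance is *achievable* if some team has $L_{K/G}=L$.

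**Proposition 1.** If a team has distortion $\lambda<\infty$, then $L_{K/G}$ is a sublanguage of $L$ with the same support. On that support,
$$L_G(s)\bigl(L(s)/L_G(s)\bigr)^\lambda\le L_{K/G}(s)\le L(s).$$
Moreover $1-K\le\lambda(1-k)$. A team has distortion $1$ if and only if $L_{K/G}=L$.

*Proof.* Multiply (1) along $s$. A plant string leaves the support of $L$ only through a transition with $k=0$, and there $K=0$. Bernoulli's inequality gives $1-k^\lambda\le\lambda(1-k)$. Finally, $L_{K/G}=L$ is equivalent to $K=k$ on every $D_\sigma$. ∎

Thus a team of distortion $\lambda$ respects the specification, keeps its logical behavior, and disables each event at most $\lambda$ times as often as prescribed.

**Example 1.** The plant generates $0_1$ or $1_1$, then $0_2$ or $1_2$, and then an event $\sigma$ controlled by both supervisors. Let $k=1$ after $0_10_2$, and $k=1/2$ after the other three strings. With private coins, (1) forces $K_i(0_i,\sigma)=1$ and $K_i(1_i,\sigma)\le1/2$. Hence $K(1_11_2,\sigma)\le1/4$ and $\lambda^*=2$. With a common fair coin the instance is achievable: supervisor $i$ disables $\sigma$ when it has seen $1_i$ and the coin shows heads.

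We next define the threshold. Fix a nonempty set $W\subseteq I$. For $x\in[0,\infty)^W$, let
$$\|x\|=\min\Bigl\{\sum_{S\in\mathcal S}\pi_S:\ \pi\ge0,\ \sum_{S\ni i}\pi_S\ge x_i\text{ for all }i\in W\Bigr\}=\max_{\alpha\in V}\sum_i\alpha_ix_i.\tag{2}$$
Here $V$ is the vertex set of the polytope of vectors $\alpha$ allowed in Lemma 1. The equality is linear programming duality. The function $\|\cdot\|$ is monotone, $V$ contains the unit vectors, and $\max_ix_i\le\|x\|\le|x|$.

**Definition 5.** Let $F$ be the polytope of pairs $(l,u)$ with $0\le l\le u$ and $\|(u_i,l_{-i})\|\le1$ for all $i\in W$. Define
$$\Gamma(W)=\max_{(l,u)\in F}\ \min_{i\in W}\Bigl(l_i+\sum_{h\ne i}u_h\Bigr).\tag{3}$$
The *threshold number* $\Gamma$ of the architecture is the maximum of $\Gamma(I_\sigma)$ over the controllable events.

By duality, $\Gamma(W)$ is rational, and there is a rational probability vector $\theta$ on $W$ such that
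$$\sum_i\bigl(\theta_il_i+(1-\theta_i)u_i\bigr)\le\Gamma(W)\qquad\text{for all }(l,u)\in F.\tag{4}$$
If $W$ has one member, then $\Gamma(W)=1$.

**Proposition 2.** Let $W$ have $w\ge2$ members.

1. We have $w-1\le\Gamma(W)\le w$.
2. If some two members share no coin, then $\Gamma(W)=w-1$.
3. If $1\le r\le w$, and every $r$ members share a coin but no $r+1$ do, then $\Gamma(W)=w-1+\frac{r-1}{w-1}$.

*Proof.* The pair $(0,\mathbf 1)$ lies in $F$, and all entries of pairs in $F$ are at most $1$. This proves 1. If $i$ and $h$ share no coin, then $l_i+u_h\le1$, which proves 2.

For 3, fix $i$ and spread unit weight evenly over the $r$-element subsets containing $i$. This shows that $u=\mathbf 1$ and $l=\frac{r-1}{w-1}\mathbf 1$ form a pair in $F$. Conversely, $\alpha=\mathbf 1/r$ is allowed in Lemma 1. Summing the resulting constraints over $i$ gives $|u|+(w-1)|l|\le wr$. The minimum in (3) is therefore at most
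$$\frac{|l|+(w-1)|u|}{w}\le\frac1w\Bigl(\frac{wr-|u|}{w-1}+(w-1)|u|\Bigr).$$
The right side is nondecreasing in $|u|$, and $|u|\le w$ gives the claim. ∎

## 4. Synthesis of Finite-State Teams

In this section, one of the following is assumed.

- The coins are private and the instance is arbitrary. Then put $\varphi=1$.
- The coin network is arbitrary and the instance is $\kappa$-mild. Then put $\varphi=\ln(1/\kappa)/(1-\kappa)$, which tends to $1$ as $\kappa\to1$.

Private sensors are not needed here.

### 4.1 A linear relaxation

Fix a controllable event $\sigma$. Put $W=I_\sigma$, $D=\{s\in D_\sigma:k(s,\sigma)>0\}$ and $f(s)=-\ln k(s,\sigma)$. For functions $x_i$ on $P_i(D)$, write $x(s)=(x_i(P_is))_{i\in W}$.

**Lemma 2.** If some team has distortion $\lambda<\infty$, then there are functions $x_i:P_i(D)\to[0,\infty)$ with $|x(s)|\ge f(s)$ and $\|x(s)\|\le\varphi\lambda f(s)$ for all $s\in D$.

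*Proof.* Let $z_i(t)=-\ln\mathbb E R_i(t,\sigma)$. It is finite on $P_i(D)$, since $K>0$ on $D$. Lemma 1 and (2) give
$$\|z(s)\|\le-\ln K(s,\sigma)\le\lambda f(s).$$
With private coins, $|z(s)|=-\ln K(s,\sigma)\ge f(s)$. In the other case, the union bound gives
$$|z(s)|\ge\sum_i\bigl(1-\mathbb E R_i(P_is,\sigma)\bigr)\ge1-K(s,\sigma)\ge1-k(s,\sigma)\ge f(s)/\varphi.$$
The last step holds because $\ln(1/k)/(1-k)$ decreases in $k$. Take $x=\varphi z$. ∎

### 4.2 Inference of bounds

Let $a,b:D\to\mathbb Q_{\ge0}$ depend only on the states reached in $G$ and $H$. Consider the system, in general infinite,
$$x\ge0,\qquad |x(s)|\ge a(s),\qquad \|x(s)\|\le b(s)\qquad(s\in D).\tag{5}$$
In the following algorithm, each supervisor bounds its own variable by using the bounds that the others could have inferred.

**Algorithm 1.** The input includes a number of rounds $m\ge1$.

1. Set $l_i^0=0$ for all $i\in W$.
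2. For $j=1,\dots,m$, $i\in W$ and $t\in P_i(D)$, with $s$ ranging over $D\cap P_i^{-1}(t)$, set
$$u_i^j(t)=\min_s\ \min_{\alpha\in V,\ \alpha_i>0}\ \frac{1}{\alpha_i}\Bigl(b(s)-\sum_{h\ne i}\alpha_h\,l_h^{j-1}(P_hs)\Bigr),\tag{6}$$
$$l_i^j(t)=\max_s\ \max\Bigl\{0,\ a(s)-\sum_{h\ne i}u_h^j(P_hs)\Bigr\}.\tag{7}$$
3. Reject if $\|l^m(s)\|>b(s)$ for some $s\in D$.
4. Otherwise accept and, with $\theta$ from (4), return
$$y_i=\frac1m\sum_{j=1}^m\bigl(\theta_i\,l_i^j+(1-\theta_i)\,u_i^j\bigr).$$

By induction these functions take finitely many values, so the extrema exist.

**Lemma 3.** If (5) is solvable, Algorithm 1 accepts. Whenever it accepts, $y\ge0$ and
$$a(s)\le|y(s)|\le\bigl(\Gamma(W)+1/m\bigr)\,b(s)\qquad(s\in D).$$

*Proof.* Let $x$ solve (5). If $l^{j-1}\le x$, then (6) gives $x\le u^j$, and (7) gives $l^j\le x$. Hence $l^m\le x$, and the algorithm accepts.

Now assume only that it accepts. The map $l^{j-1}\mapsto l^j$ is monotone and $l^0\le l^1$. Hence $l^0\le\dots\le l^m$. For $j\le m$, $s\in D$ and $\alpha\in V$, acceptance yields
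$$b(s)-\sum_{h\ne i}\alpha_h\,l_h^{j-1}(P_hs)\ge\alpha_i\,l_i^m(P_is).$$
Thus $u^j\ge l^m\ge l^{j-1}\ge0$, and in particular $y\ge0$.

Next,
$$\bigl\|\bigl(u_i^j(P_is),\,l_{-i}^{j-1}(s)\bigr)\bigr\|\le b(s).$$
For vertices with $\alpha_i>0$, this follows from (6). For those with $\alpha_i=0$, it follows from acceptance. So $(l^{j-1}(s),u^j(s))\in b(s)F$, and (4) gives
$$\sum_i\bigl(\theta_i\,l_i^{j-1}(P_is)+(1-\theta_i)\,u_i^j(P_is)\bigr)\le\Gamma(W)\,b(s).$$
The sum $|y(s)|$ exceeds the average over $j$ of the left side by $\frac1m\sum_i\theta_il_i^m(P_is)$, which is at most $b(s)/m$. This proves the upper bound.

Finally, (7) gives $l_i^j(P_is)+\sum_{h\ne i}u_h^j(P_hs)\ge a(s)$. Multiply by $\theta_i/m$ and sum over $i$ and $j$ to obtain the lower bound. ∎

**Lemma 4.** For a fixed architecture and fixed $m$, Algorithm 1 can be run in polynomial time. Each $y_i(t)$ is determined by the sets of states reached on $t$ in $2m$ nondeterministic automata of polynomial size.

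*Proof.* A *min-automaton* is a nondeterministic automaton, possibly with silent moves, whose accepting states carry rational labels. Its value at $t$ is the least label reachable on $t$. A *max-automaton* uses the greatest label. The function $l_i^0$ has a one-state max-automaton.

Suppose max-automata for the $l_h^{j-1}$ are given. Run those with $h\ne i$ in parallel with the product of $G$ and $H$, whose accepting states are chosen to recognize $D$. Component $h$ reads only the events in $\Sigma_{o,h}$. Make all events outside $\Sigma_{o,i}$ silent. When every component accepts, label the state by the inner expression in (6), with the component labels in place of the $l_h^{j-1}$.

For fixed $s$, the component runs can be chosen independently, and that expression is nonincreasing in each label. So this is a min-automaton for $u_i^j$, accepting exactly $P_i(D)$. The same construction with (7) gives a max-automaton for $l_i^j$.

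Only a constant number of products is taken, so all sizes are polynomial. Since $\|\cdot\|$ is monotone, step 3 is a reachability test in one further product. ∎

### 4.3 The synthesis theorem

**Theorem 1.** Fix an architecture and $\varepsilon>0$. Under either assumption of this section, a polynomial-time algorithm either reports correctly that $\lambda^*=\infty$, or returns a rational number
$$\hat\lambda\le(1+\varepsilon)\,\varphi\,\Gamma\,\lambda^*$$
and a finite-state team of distortion at most $\hat\lambda$. The team uses only private coins and is described by nondeterministic automata of polynomial size.

*Proof.* Choose $m$ and a rational $\eta>0$ with $(1+\eta)^4(\Gamma+1/m)\le(1+\varepsilon)\Gamma$.

*Preliminary tests.* Check that $k=1$ for uncontrollable events. For each controllable $\sigma$, check that every $s\in D_\sigma$ with $k(s,\sigma)=0$ has $P_is\notin P_i(D)$ for some $i\in I_\sigma$. The second test is coobservability [6], and is decided by a product construction [7]. It is vacuous for mild instances. With private coins it is necessary for finite distortion, because every $K_i$ must be positive on $P_i(D)$. If a test fails, report $\lambda^*=\infty$.

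*Search.* For each controllable event, compute rational $a$ with $f\le a\le(1+\eta)f$. Run Algorithm 1 with $b=\mu a$ for $\mu=1,\,1+\eta,\,(1+\eta)^2,\dots$, until it accepts for all events.

Let $a_{\max}$ and $a_{\min}$ be the largest and smallest positive values of $a$ over all events. If there are none, $\mu=1$ is accepted. If (5) is solvable for some $\mu$, replace every positive variable by $a_{\max}$. This solves (5) for $\mu_0=|I|\,a_{\max}/a_{\min}$. So if a value $\mu\ge\mu_0$ is rejected, Lemmas 2 and 3 justify reporting $\lambda^*=\infty$. Since $\log\mu_0$ is polynomially bounded, so is the number of trials.

If some team has finite distortion $\lambda$, multiply the functions of Lemma 2 by $1+\eta$. They then solve (5) for every $\mu\ge(1+\eta)\varphi\lambda$. Hence the first accepted value satisfies $\mu\le(1+\eta)^2\varphi\lambda^*$.

*The team.* At $t\in P_i(D)$, supervisor $i$ enables $\sigma$ privately, with a rational probability in $[e^{-(1+\eta)y_i(t)},e^{-y_i(t)}]$ chosen as a function of $y_i(t)$. At all other observations it disables $\sigma$. By Lemma 4 the team is finite-state.

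Where $k=0$, the preliminary test gives $K=0$. On $D$, Lemma 3 gives
$$f(s)\le-\ln K(s,\sigma)\le\hat\lambda f(s),\qquad \hat\lambda=(1+\eta)^2(\Gamma+1/m)\,\mu.$$
The bound on $\mu$ completes the proof. ∎

## 5. Undecidability and the Threshold Theorem

Throughout this section the architecture has private sensors. Fix an event $\sigma$ with controllers $W=\{1,\dots,w\}$, where $w\ge2$.

Let $M$ be a deterministic Turing machine, started on the empty tape in a non-halting configuration $c_0$. Configurations are encoded as words in the usual way. They form a regular set, as do the halting ones. Each non-halting configuration $c$ has a successor $c^+$, obtained by rewriting a bounded window around the head.

### 5.1 The reduction

Let $C_1,\dots,C_w$ be finite nonempty sets of *colors*. Call $\Pi\subseteq C_1\times\dots\times C_w$ *full* if it projects onto every $C_i$. The following lemma is a gap version of the undecidability of joint observability [9].

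**Lemma 5.** Let $\Pi_1$ and $\Pi_2$ be full. From $M$ one can compute regular languages $E_1,E_2$ over the events $0_i,1_i$, $i\in W$, with the following properties.

1. If $M$ does not halt, there are maps $\chi_i:\{0_i,1_i\}^*\to C_i$ such that $(\chi_i(P_is))_{i\in W}\in\Pi_e$ for $e=1,2$ and all $s\in E_e$.
2. If $M$ halts, there are $s_1\in E_1$ and $s_2\in E_2$ with $P_is_1=P_is_2$ for every $i\in W$.

*Proof.* We use $w$ rows and the following objects.

- A *token* of row $i$ is a pair $(v,c)$, where $v\in C_i$ and $c$ is a configuration.
- A *single* is one token in one row.
- A *column of type $e$* has one token in each row. Its colors form a member of $\Pi_e$, and its configurations all lie in $\{c,c^+\}$ for some non-halting $c$. It is an *anchor* if one can take $c=c_0$.
- An *array of type $e$* is a finite sequence of singles and columns of type $e$. Its $i$th row lists its tokens of row $i$ in order.
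- An array is *closed* if it contains an anchor and every single carries a halting configuration.

Encode row $i$ over $\{0_i,1_i\}$ by a fixed-length letter code, with a separator after each token.

A finite automaton can generate a column as follows. It writes the colors, copies a common prefix letter by letter to all rows, writes the old or the new window in each row, and copies a common suffix. Meanwhile it checks that the word is a configuration. It can also generate halting singles, and there are finitely many anchors. Hence we can compute a regular language $E_e$ such that the tuples $(P_1s,\dots,P_ws)$ with $s\in E_e$ are exactly the encoded rows of the closed arrays of type $e$.

*Proof of 1.* Call a token *live* if $M$ never halts from its configuration. In a column, either all tokens are live or none is. In a closed array no single is live, while the anchors are live. Consequently the first live tokens of the $w$ rows exist and belong to the same column. Let $\chi_i$ be the color of the first live token of the encoded row, and define it arbitrarily on other words.

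*Proof of 2.* Let the computation be $c_0,\dots,c_T$. We maintain arrays $A_1$ and $A_2$, of types 1 and 2, with identical rows. Initially $A_1$ is one column with all configurations equal to $c_0$, and $A_2$ consists of the same tokens as singles.

Suppose $A_e$ has a single $(v,c_j)$ in row $i$, with $j<T$. By fullness, some member of $\Pi_e$ has $i$th entry $v$. Replace the single by a column with these colors. It consists of the old token and $w-1$ new tokens carrying $c_{j+1}$.

In the other array, insert each new token as a single. Place it directly after the item containing its predecessor in its row, or at the front if it has no predecessor. The two arrays again have identical rows.

Give a single created with configuration $c_j$ the weight $w^{T-j}$. Each step replaces weight $w^{T-j}$ by $(w-1)w^{T-j-1}$, so the process stops. All remaining singles then carry $c_T$. The first column of $A_1$ is an anchor, and the original singles of $A_2$ have become anchors. Thus both arrays are closed. ∎

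We now turn these languages into an instance. The three headers
$$z_1=0_10_10_2,\qquad z_2=0_10_20_1,\qquad z_3=0_20_10_1$$
are distinct, but have the same projections. The third will be used in Section 5.3.

Let $G$ generate the prefix closure of $\bigcup_ez_eE_e\sigma$. Its state remembers the header, and every transition has probability $1/|\Sigma|$. Given rational numbers $k_e\in[0,1]$, obtain $H$ by multiplying the probability of $\sigma$ after $z_eE_e$ by $k_e$. Then
$$D_\sigma=\bigcup_ez_eE_e,\qquad k(s,\sigma)=k_e\quad(s\in z_eE_e).\tag{8}$$
All other prescribed factors are $1$, and they are met by always enabling.

### 5.2 Arbitrary coin networks

The colors will be rules. The next lemma builds them from an optimal solution of (3).

**Lemma 6.** For every $\kappa\in(0,1)$ there are rational numbers $\kappa\le k_2\le k_1<1$ with $\ln k_2/\ln k_1=\Gamma(W)$, and finite nonempty sets $C_i$ of rules of supervisor $i$, such that both sets
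$$\Pi_e=\Bigl\{(R_1,\dots,R_w)\in\prod_iC_i:\ \mathbb E\prod_iR_i=k_e\Bigr\},\qquad e=1,2,$$
are full.

*Proof.* Take a rational optimal pair $(l,u)$ in (3). Clearing denominators in (2), choose an integer $n_1\ge1$ with two properties.

- The vectors $n_1l$, $n_1u$ and the number $n_2=n_1\Gamma(W)$ are integral.
- For each $i$ there is a list of at most $n_1$ coins, with repetitions, in which at least $n_1u_i$ coins contain $i$ and at least $n_1l_h$ contain $h$, for every $h\ne i$.

Choose a rational $\beta\in(0,1)$ with $\beta^{n_2}\ge\kappa$, and put $k_e=\beta^{n_e}$.

From each coin extract $wn_1$ independent bits, each equal to $1$ with probability $\beta$. A set $B_i$ of bits visible to $i$ defines the rule "enable if all bits of $B_i$ equal $1$". A tuple $(B_1,\dots,B_w)$ then enables with probability $\beta^n$, where its *size* $n$ is the number of bits in $\bigcup_hB_h$.

Call a tuple *small* if its size is at most $n_1$ and each $B_h$ has at least $n_1l_h$ bits. Let $C_h$ consist of the $h$th entries of small tuples. The lists above, together with $l\le u$, show that $C_h$ contains a set of at least $n_1u_h$ bits. The family $C_h$ is closed under two operations:

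- replacing a bit by a bit of the same coin that is not in the set;
- deleting a bit, provided that at least $n_1l_h$ remain.

Fix $i$ and $B_i\in C_i$. Let $Z$ be the set of sizes of the tuples in $\prod_hC_h$ with $i$th entry $B_i$. Start from any such tuple. While some $B_h$ with $h\ne i$ shares a bit with another entry, replace that bit of $B_h$ by an unused bit of the same coin. One exists because the size is then less than $wn_1$. Once the entries are disjoint, delete bits until each $B_h$ with $h\ne i$ has exactly $n_1l_h$ bits.

Each step changes the size by one. The final size, $|B_i|+\sum_{h\ne i}n_1l_h$, does not depend on the starting tuple. Hence $Z$ is an interval of integers.

A small tuple shows that $\min Z\le n_1$. Choosing largest sets for $h\ne i$ and making them disjoint shows that
$$\max Z\ge n_1\Bigl(l_i+\sum_{h\ne i}u_h\Bigr)\ge n_2\ge n_1.$$
So $n_1,n_2\in Z$, which is fullness. ∎

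**Theorem 2.** Assume private sensors, and let $\sigma$ have a set $W$ of at least two controllers.

1. For every $\kappa\in(0,1)$, one can compute from $M$ a $\kappa$-mild instance that is achievable if $M$ does not halt and has $\lambda^*\ge\Gamma(W)$ if $M$ halts. For one of the achievable instances, every finite-state team has distortion at least $\Gamma(W)$.
2. If two members of $W$ share a coin and mildness is not required, both statements hold with $\infty$ in place of $\Gamma(W)$.

*Proof.* Use the instance (8) with $e=1,2$ and the data of Lemma 6. If $M$ does not halt, let supervisor $i$ apply the rule that $\chi_i$ assigns to its observation after the header. By Lemma 5 this team achieves the specification.

Suppose a team uses the same tuple of rules at some string of $z_1E_1$ and some string of $z_2E_2$. Then (1) requires $k_1^\lambda\le K\le k_2$, so its distortion is at least $\Gamma(W)$. If $M$ halts, this applies to every team, by Lemma 5.

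Call a tuple of finite automata, one for each member of $W$, *confused* if some string of $z_1E_1$ and some string of $z_2E_2$ lead it to the same tuple of states. This is decidable by a product construction. If $M$ halts, every tuple is confused. If every non-halting $M$ had an unconfused tuple, non-halting would be recursively enumerable. So for some non-halting $M$ every tuple is confused. This proves 1.

For 2, let the two supervisors extract a common fair bit. Give each of them the two rules "enable if the bit equals $v$", for $v=0,1$. The other supervisors always enable. Let $\Pi_1$ require equal choices of $v$ and $\Pi_2$ unequal ones. Both sets are full, with $k_1=1/2$ and $k_2=0$. The same argument applies, and now $k_1^\lambda\le k_2$ has no finite solution. ∎

### 5.3 Private coins

With private coins, the threshold ratio itself can also be excluded. For $w=2$, this says that exact achievability is undecidable.

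**Theorem 3.** Assume private sensors and private coins, and let $\sigma$ have $w\ge2$ controllers. One can compute from $M$ an instance that is achievable if $M$ does not halt and has $\lambda^*>w-1$ if $M$ halts. For one of the achievable instances, every finite-state team has distortion greater than $w-1$.

*Proof.* Put $q=w-1$. Let $C_i=\{0,1\}$, where color $v$ enables with probability $2^{-v}$. Let $\Pi_1$ consist of the tuples with sum $1$, and $\Pi_2$ of those with sum $q$. Both are full.

Let $E_3$ be obtained from $E_1$ by first writing the token $(0,c_0)$ in every row. Use the instance (8) with
$$k_1=2^{-1},\qquad k_2=2^{-q},\qquad k_3=1.$$
If $M$ does not halt, the first live token of every row from $E_3$ is $(0,c_0)$. So the maps $\chi_i$ from the proof of Lemma 5 achieve the specification.

Suppose that $M$ halts and some team has distortion at most $q$. Put $x_i=-\log_2K_i(\cdot,\sigma)$. By (1), the sum $|x(s)|$ is at most $q$ on $z_1E_1$, at least $q$ on $z_2E_2$, and zero on $z_3E_3$.

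Take the closed arrays $A_1,A_2$ from the proof of Lemma 5, with common rows $t_1,\dots,t_w$. Let $Y(v,j)$ be the sum over $i$ of $x_i$ at the observation consisting of the header, the token $(v,c_j)$, and $t_i$. We claim that
$$Y(1,j)\le q\le Y(0,j)\qquad(0\le j\le T).\tag{9}$$

For $j=T$, prepend the singles $(1,c_T)$ to all rows of $A_1$, and the singles $(0,c_T)$ to all rows of $A_2$. The arrays remain closed, and (9) follows.

For $j<T$, prepend to $A_1$ the column with $(1,c_j)$ in row $i$ and $(0,c_{j+1})$ elsewhere. Prepend to $A_2$ the column with $(0,c_j)$ in row $i$ and $(1,c_{j+1})$ elsewhere. Summing over $i$ gives
$$Y(1,j)+q\,Y(0,j+1)\le wq,\qquad Y(0,j)+q\,Y(1,j+1)\ge wq.$$
Since $wq-q^2=q$, (9) follows by downward induction. But $E_3$ forces $Y(0,0)=0$, a contradiction.

Thus every team has distortion greater than $q$. With private coins, the teams form a compact product of intervals, and the constraints (1) are closed. So a finite $\lambda^*$ is attained, and $\lambda^*>q$.

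Finally, fix a tuple of finite automata. Whether they support a team of distortion at most $q$ is a finite system of rational linear inequalities in the values $x_i$, and is decidable. The answer is always negative when $M$ halts. As in Theorem 2, it is therefore always negative for some non-halting $M$. ∎

### 5.4 The threshold theorem

Consider a class of instances and a real number $\gamma\ge1$.

- The ratio $\gamma$ is *computably attainable* if some algorithm returns, on every instance in the class, a value $\hat\lambda\in\mathbb Q\cup\{\infty\}$ with $\lambda^*\le\hat\lambda\le\gamma\lambda^*$.
- It is *finite-state attainable* if every instance in the class with $\lambda^*<\infty$ has a finite-state team of distortion at most $\gamma\lambda^*$.

**Theorem 4 (Threshold Theorem).** Fix an architecture with private sensors, and let $w=\max_\sigma|I_\sigma|\ge2$.

1. Suppose the coins are private. On the class of all instances, each kind of attainability holds if and only if $\gamma>w-1$.
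2. Let the coin network be arbitrary. If $\gamma>\Gamma$, both kinds hold on the $\kappa$-mild instances for all $\kappa$ sufficiently close to $1$. If $\gamma<\Gamma$, both fail on the $\kappa$-mild instances for every $\kappa\in(0,1)$.
3. Suppose two controllers of one event share a coin. On the class of all instances, both kinds fail for every $\gamma$.

In the positive cases, the estimate and the team are obtained in polynomial time.

*Proof.* The positive statements follow from Theorem 1 and Proposition 2, since $\varphi\to1$ as $\kappa\to1$.

For the negative statements, apply Theorem 3 to an event with $w$ controllers, Theorem 2(1) to an event with $\Gamma(I_\sigma)=\Gamma$, or Theorem 2(2), respectively. In the second case $\Gamma>\gamma\ge1$, so the event has at least two controllers. On the resulting instances, an estimate of ratio $\gamma$ satisfies $\hat\lambda\le\gamma$ exactly when $M$ does not halt. It would therefore decide the halting problem. The same theorems provide the achievable instances that rule out finite-state attainability. ∎

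**Remark 2.** The teams of Theorem 1 never use a shared coin. Shared coins can lower the optimum, as Example 1 shows. In the mild limit of Theorem 4, however, the best worst-case ratio available to finite-state teams is approached without using them.

## 6. Conclusions

Three results have been obtained for conjunctive decentralized control of PDESs with private sensors.

1. With private coins, exact achievability is undecidable as soon as two supervisors control the same event. Approximation, by algorithms or by finite-state teams, is possible exactly at ratios above $w-1$.
2. With shared coins, the threshold in the mild limit is the value of the linear program (3). Its dual solution supplies the weights of the synthesis algorithm, and its primal solution supplies the undecidable instances.
3. With a coin shared by two controllers of an event and unrestricted specifications, no finite ratio is possible.

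For shared coins and fixed $\kappa$, the threshold is located only between $\Gamma$ and $\Gamma\ln(1/\kappa)/(1-\kappa)$, and its exact value remains open. The thresholds of architectures without private sensors, to which Theorem 1 still applies, are also not determined here.
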